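\documentclass[twoside,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\N}{\mathbf N}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\D}{\boldsymbol\Delta}
\newcommand{\Pj}{\boldsymbol\Pi}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Codeword Symmetry Breaking in Two-phase Unsourced Random Access: Global Optimum and Metastable States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data phase of two-phase unsourced random access (URA) in massive multiple input multiple output (MIMO) is described by a free entropy function of a $q\times q$ matrix, where $q=2^L$ is the number of orthogonal codewords. The existing analysis assumes that all codewords behave alike and reduces the matrix to a scalar. In this paper, we ask whether this symmetry can break spontaneously. We prove that it never breaks at a global optimum, but that it does break at local optima. With few antennas per user and low noise, there is exactly one local optimum for each set partition of the codebook. For $L=3$ this gives $4140$ optima, of which the scalar function shows two. For a general real codebook, the partitions are replaced by the subspaces spanned by codeword differences. At every antenna-to-user ratio, we determine which of these states survive as the noise vanishes. For large $L$, exponentially many persist at a fixed signal-to-noise ratio (SNR). Finally, in a heavily loaded regime, we prove without the replica method that every state is a bottleneck of the true posterior distribution.
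\end{abstract}

\begin{IEEEkeywords}
Unsourced random access, massive MIMO, free entropy, symmetry breaking, metastability, approximate message passing.
\end{IEEEkeywords}

\section{Introduction}
In massive machine-type communication, a base station (BS) collects short packets from many uncoordinated devices. Unsourced random access (URA) \cite{Pol} models this task by giving all devices one codebook and asking the BS only for the list of transmitted messages. When the BS has a large antenna array, the channel vectors can separate the users, even those who send the same codeword.

Jiang and Wang \cite{JW} built a two-phase scheme on this observation. The first phase acquires the channels. The second carries sub-blocks of $L$ bits, each sent as one of $q=2^L$ orthogonal codewords. Their replica analysis of the second phase gives a free entropy function of a $q\times q$ error matrix. They then assume, heuristically, that this matrix is invariant under permutations of the codewords. The resulting scalar curves have one or two peaks, from which they read off the Bayes-optimal error and the error of approximate message passing (AMP).

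A symmetric function need not have symmetric optima. Here an asymmetric optimum would have a concrete meaning. For example, the BS might know the first bit of every sub-block, or know which users sent codeword $1$, and yet be unable to learn the rest. We therefore ask: \emph{which states of partial knowledge can the second phase sustain, and can one of them be the global optimum?}

The closest earlier work is that of El Alaoui \emph{et al.} \cite{EA} on pooled data, where the noiseless version of the same matrix recursion appears. They proved that the recursion is monotone and viewed its iterates as graph Laplacians with preserved connected components. They also computed thresholds for the symmetric case and for initializations supported on a matching. The relevance of partitions to the noiseless recursion is thus due to them. Matrix replica formulas are studied in \cite{Aubin}, and matrix state evolution in \cite{JM,LHV}. To our knowledge, these works neither classify the local optima of the noisy free entropy nor decide whether its global optimum is symmetric.

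Similar symmetry questions have been treated in other models. For spiked matrices, the authors of \cite{BKR} reduced a matrix potential to a scalar one under additional hypotheses. They require independent signal entries, which orthogonal codewords do not have. In the Potts spin glass, color symmetry holds for the balanced model \cite{BS} and at high temperature \cite{Kim}, but it can fail \cite{Mou}.

The contributions of this paper are the following.
\begin{itemize}
\item We prove that every global optimum is symmetric, for all system parameters. This justifies the assumption of \cite{JW} for the Bayes-optimal prediction. The proof adapts the submodularity argument of Topkis \cite{Top} to positive definite matrices, which do not form a lattice.
\item We classify the low-noise local optima for every finite real codebook. They are indexed by the subspaces spanned by codeword differences. We give a necessary and sufficient condition for each subspace to occur, and under heavy load we show that each occurs exactly once.
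\item We show that broken symmetry persists at a fixed SNR, and that the scalar curve can overstate the barrier between its peaks by a factor of order $q$ or more.
\item We prove that, under heavy load, the true posterior has a metastable state for each subspace. The first moment approach to such bottlenecks follows \cite{GZ,BWZ}.
\end{itemize}

\section{System Model}
We use the second-phase model analyzed in \cite{JW}, in which the BS knows the channels. There are $K$ users and $M=\alpha K$ antennas, and the BS observes
\begin{equation}
\Y=\mathbf S\X+\boldsymbol\Xi. \label{model}
\end{equation}
The entries of $\mathbf S\in\mathbb C^{M\times K}$ are i.i.d.\ $\mathcal N_{\mathbb C}(0,1/M)$, and those of $\boldsymbol\Xi$ are i.i.d.\ $\mathcal N_{\mathbb C}(0,\sigma^2)$. The rows of $\X$ are independent and uniform on a codebook of $q\ge2$ distinct points $\mathbf c_1,\dots,\mathbf c_q\in\mathbb R^T$. We write $\D_{ij}=\mathbf c_i-\mathbf c_j$.

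Directions orthogonal to all $\D_{ij}$ carry no information. We discard them and assume that the differences span $\mathbb R^T$. The \emph{orthogonal codebook} of \cite{JW} then consists of the points $\mathbf e_i-\mathbf 1/q$ in the zero-sum subspace of $\mathbb R^q$, so $T=q-1$. Logarithms are natural, $h$ is the binary entropy, and $\preceq$ is the positive semidefinite order.

\section{The Matrix Free Entropy Function}
\subsection{A Brief Review}
For a real matrix $\R\succ0$, consider the single-user channel
\[
\y=\R^{1/2}\x+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\I/2),
\]
where $\x$ is uniform on the codebook. Let $\mathcal I(\R)=I(\x;\y)$, let $p_i=\mathbb P(\x=\mathbf c_i|\y)$, and let $\V=\operatorname{Cov}(\x|\y)$. The minimum mean square error (MMSE) matrix is $\E(\R)=\mathbb E\V$. Define
\begin{equation}
F(\R)=\mathcal I(\R)+\alpha\left(\sigma^2\Tr\R-\log\det\R\right). \label{F}
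\end{equation}
Under the substitution $\R=(\sigma^2\I+\E/\alpha)^{-1}$, the free entropy function in \cite[Eq.~(12)]{JW} equals $-F$.\footnote{If the discarded directions are kept, $F$ is strictly convex in the additional entries of $\R$. It is minimized by $\sigma^{-2}\I$ on these directions and zero cross terms. Hence the optima of the two versions correspond one to one.} By a local or global \emph{optimum} we therefore mean a local or global minimizer of $F$. The assumption in \cite[Eq.~(14)]{JW} is that $\R$ is a multiple of $\I$.

We use the known derivative formulas \cite{PP,RPD}
\begin{equation}
\nabla\mathcal I=\E(\R),\quad
\nabla^2\mathcal I[\N_1,\N_2]=-2\mathbb E\Tr(\N_1\V\N_2\V). \label{der}
\end{equation}
They show that $\mathcal I$ is concave and that $\E(\R)$ decreases in the order $\preceq$. The stationary points of $F$ are the fixed points of the increasing map
\begin{equation}
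\Psi(\R)=\left(\sigma^2\I+\E(\R)/\alpha\right)^{-1}. \label{SE}
\end{equation}
Iteration of $\Psi$ is the state evolution of Bayes-optimal matrix AMP \cite{JM,LHV}.

\subsection{States of Partial Knowledge}
A \emph{flat} is a subspace $W\subseteq\mathbb R^T$ spanned by some of the differences $\D_{ij}$. Both $\{0\}$ and $\mathbb R^T$ are flats. A flat describes a receiver that knows the coset $\x+W$ of each codeword. For the orthogonal codebook, flats correspond to partitions of $\{1,\dots,q\}$: the flat of a partition is spanned by the differences within its blocks.

For $\A\succeq0$ on $W$, let $\E_W(\A)$ be the MMSE matrix of $\x$ given its coset and an observation of its $W$-component through the channel with matrix $\A$. This is a positive definite operator on $W$. Revealing the coset cannot increase the error, so
\begin{equation}
\E(\R)\succeq\E_W(\R_{WW})\oplus\mathbf 0. \label{genie}
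\end{equation}
Here blocks refer to the decomposition $W\oplus W^\perp$.

The ability of a state $\R$ to separate two codewords is measured by
\[
d_{ij}(\R)=\|\R^{1/2}\D_{ij}\|.
\]
A sequence of states has \emph{type} $W$ if $d_{ij}$ stays bounded for $\D_{ij}\in W$ and tends to infinity otherwise. Every sequence has a subsequence with a type. Indeed, pass to a subsequence on which each $d_{ij}$ converges in $[0,\infty]$, and take the span of the differences with a finite limit.

\section{Landscape Analysis of the Free Entropy Function}
\subsection{The Global Optimum}
\begin{theorem}\label{t1}
Let $\alpha,\sigma>0$. For every codebook, the set of global optima has a greatest and a least element in the order $\preceq$. Both are invariant under all orthogonal symmetries of the codebook. For the orthogonal codebook, every global optimum is a multiple of $\I$.
\end{theorem}
\begin{IEEEproof}
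See Appendix~\ref{a1}.
\end{IEEEproof}
The last statement holds even at a phase transition, where several optima tie. State evolution from the uninformative start also stays symmetric. Thus the scalar function of \cite{JW} contains the two points from which its predictions are read. We next determine what it leaves out.

\subsection{Local Optima at Low Noise}
For the orthogonal codebook with $r$ codewords, symmetry gives $\E(s\I)=m_r(s)\I$ for a scalar function $m_r$. Put
\[
\kappa_r=\max_{s>0}\ r\,s\,m_r(s),\qquad r\ge2.
\]
Up to normalization, $\kappa_q/q$ is the noiseless AMP threshold of \cite{EA}. By Lemma~\ref{l3} in the Appendix, $\kappa_r$ is nondecreasing and $\kappa_r/\log r\to1$.

\begin{theorem}\label{t2}
Fix a codebook, a flat $W$ and $\alpha>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are local optima $\R_\sigma$, defined for all small $\sigma$, that have type $W$ as $\sigma\to0$.
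\item[(b)] Some sequence of stationary points with $\sigma\to0$ has type $W$.
\item[(c)] Either $W=\{0\}$, or $\E_W(\A)\succeq\alpha\A^{-1}$ for some $\A\succ0$ on $W$.
\end{enumerate}
For the orthogonal codebook, a partition satisfies these conditions if and only if each of its blocks of size $r\ge2$ has $\kappa_r\ge q\alpha$. If $q\alpha=\beta\log q$ with $\beta\in(0,1)$ fixed, the number of such partitions is
\begin{equation}
q^{(1-\beta+o(1))q},\qquad q\to\infty. \label{count}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a2}.
\end{IEEEproof}
The AMP threshold is therefore the last in a sequence of thresholds $\kappa_2/q\le\dots\le\kappa_q/q$. As antennas are added, unresolved pairs disappear first, then unresolved triples, and so on. The proof also gives these states an algorithmic meaning. Under (c) and at low noise, state evolution initialized with the cosets keeps them separated at every iteration, while the distances inside each coset stay bounded.

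Theorem~\ref{t2} does not say how many optima share a type. Under heavy load we can count them exactly.

\begin{theorem}\label{t3}
For every codebook there is a constant $C$ with the following property. If
\begin{equation}
\alpha\le1/C\quad\text{and}\quad\sigma^{-2}\ge C\log(1/\alpha), \label{reg}
\end{equation}
then the map
\[
\R\mapsto\operatorname{span}\{\D_{ij}:d_{ij}(\R)\le1\}
\]
is a bijection from the local optima onto the flats. Every local optimum has a positive definite Hessian. In particular, the number of local optima for the orthogonal codebook is the $q$th Bell number.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a3}.
\end{IEEEproof}

\subsection{Long Sub-blocks}
In this subsection the codebook is orthogonal. The SNR per antenna and channel use is $\rho=1/(q\alpha\sigma^2)$. Broken symmetry does not require $\rho$ to be large.

\begin{proposition}\label{p1}
Fix $\rho>0$ and $\beta$ with $\rho/(1+\rho)<1/\beta<\rho$, and let $q\alpha=\beta\log q$. As $q\to\infty$, there are at least $(1-o(1))2^q$ local optima.
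\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a4}.
\end{IEEEproof}
Here $1/\beta$ is the sum rate in nats per antenna and channel use. The proposition covers every rate between the large-$L$ AMP limit $\rho/(1+\rho)$ and the capacity $\log(1+\rho)$.

Asymmetric directions also lower the barrier between the symmetric states. Let $s_0\I$ and $s_1\I$ be the smallest and largest scalar stationary points.

\begin{proposition}\label{p2}
Let $q\alpha\le\kappa_q$. As $\sigma\to0$, some path from $s_0\I$ to $s_1\I$ satisfies
\[
F\le F(s_0\I)+h(1/q)+o(1)
\]
throughout. In contrast, let $q\alpha=\beta\log q$ with $\beta\in(0,1)$ fixed, and let $\sigma\to0$ and then $q\to\infty$. Along the scalar path, $F$ rises above $F(s_0\I)$ by at least $(1-\beta+\beta\log\beta-o(1))\log q$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a5}.
\end{IEEEproof}
Since $h(1/q)\le(1+\log q)/q$, the ratio of the two barriers is at least of order $q$. The cheaper path resolves one codeword at a time.

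\section{Metastable States of the Posterior Distribution}
We now return to the finite system \eqref{model}. Let $\mu$ be the posterior distribution of $\X$ given $(\Y,\mathbf S)$. For a candidate $\X'$, let $\nu_{ij}$ be the fraction of users whose true codeword is $\mathbf c_i$ and whose candidate codeword is $\mathbf c_j$. Let $\nu_W$ be the joint law of a uniform codeword and a second codeword drawn uniformly from the same coset of $W$. Put
\[
\chi_W(\nu)=\sum_{\D_{ij}\notin W}\nu_{ij},\quad
\epsilon=\frac1{2q^2},\quad \delta=\frac{\alpha}{\log(1/\alpha)}.
\]
Thus $\chi_W$ is the fraction of users placed in a wrong coset. Define
\[
\mathcal B_W=\{\X':\|\nu-\nu_W\|_1\le\epsilon,\ \chi_W(\nu)\le\delta\}.
\]
These sets are disjoint for different flats. Let $\partial\mathcal B_W$ be the part of $\mathcal B_W$ on which $\|\nu-\nu_W\|_1\ge\epsilon/2$ or $\chi_W(\nu)\ge\delta/2$.

\begin{theorem}\label{t4}
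For every codebook there is a constant $C$ with the following property. Fix $\alpha$ and $\sigma$ satisfying \eqref{reg} and $\sigma^{-2}\le e^{1/(C\alpha)}$. Then, with probability tending to one as $K\to\infty$, every $\mathcal B_W$ is nonempty and
\[
\mu(\partial\mathcal B_W)\le e^{-M}\mu(\mathcal B_W).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a6}.
\end{IEEEproof}
Consider a Markov chain that preserves $\mu$ and changes one user per step, such as a Gibbs sampling decoder. Start it from $\mu(\cdot|\mathcal B_W)$. At each time its law is at most $\mu/\mu(\mathcal B_W)$, and it can leave $\mathcal B_W$ only from $\partial\mathcal B_W$. It therefore leaves within $t$ steps with probability at most $te^{-M}$.

\section{Examples}
Table~\ref{tab} lists the number of types given by Theorem~\ref{t2} for the orthogonal codebook. There $r_0$ is the least $r\ge2$ with $\kappa_r\ge q\alpha$. The entries are exact counts of the partitions whose blocks have size $1$ or at least $r_0$. At most two of these partitions are symmetric. The first column applies whenever $q\alpha\le\kappa_2$, where numerically $\kappa_2\approx0.48$.

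\begin{table}[h]
\centering
\caption{Number of types of local optima at low noise}\label{tab}
\begin{tabular}{lrrrrrrrr}
\toprule
$r_0$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & $>8$\\
\midrule
$L=1$ & 2 & 1 & 1 & 1 & 1 & 1 & 1 & 1\\
$L=2$ & 15 & 6 & 2 & 1 & 1 & 1 & 1 & 1\\
$L=3$ & 4140 & 871 & 199 & 94 & 38 & 10 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

Metastable states can also couple independent sub-blocks, because these share one channel matrix. Take $n$ sub-blocks with $L=1$ together. The joint codebook is a cube, and its differences are proportional to the vectors in $\{0,\pm1\}^n$. The row spaces of the matrices $[\I_k\ \mathbf G]$, with $k=\lfloor n/2\rfloor$ and entries of $\mathbf G$ in $\{0,\pm1\}$, are distinct flats. In the regime of Theorem~\ref{t3} there are thus at least $3^{\lfloor n^2/4\rfloor}$ local optima, and only $2^n$ of them are products over sub-blocks. In one of the others, the BS knows the integer sum of two bits of every user, but not the bits themselves when that sum is $1$.

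\section{Conclusion}
The symmetry among the codewords of two-phase URA is never broken at the global optimum of the free entropy. It is broken at many local optima, which at low noise are indexed by set partitions, or by flats for a general codebook. Two questions remain open. Outside the regime \eqref{reg}, we have determined which types occur but not whether each occurs once. Also, Theorem~\ref{t4} concerns loads above capacity, and we have not extended it to the range in which reliable decoding is possible.

\appendices
\section{Auxiliary Lemmas}
Sums over pairs run over $i<j$. With $w_{ij}=\mathbb E[p_ip_j]$, we have
\begin{equation}
\V=\sum p_ip_j\D_{ij}\D_{ij}^{\top},\quad
\E(\R)=\sum w_{ij}\D_{ij}\D_{ij}^{\top}. \label{pairs}
\end{equation}
Let $\Pj_W$ and $\Pj_\perp$ be the projections onto $W$ and $W^\perp$. Put $b=\max\|\D_{ij}\|^2$. Let $g>0$ be the minimum of $\|\Pj_\perp\D_{ij}\|$ over all flats $W$ and all $\D_{ij}\notin W$.

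\begin{lemma}\label{l1}
With $d=d_{ij}(\R)$,
\[
q^{-2}e^{-d^2/2}\le w_{ij}\le e^{-d^2/4}\min\{1/q,1/d\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $f_k$ be the density of $\y$ given $\mathbf c_k$, and let $f=\sum_kf_k$. Then $w_{ij}=q^{-1}\int f_if_j/f$. This is at most
\[
q^{-1}\int\min(f_i,f_j)=\frac2q\,Q(d/\sqrt2),
\]
where $Q$ is the standard normal tail. The usual bounds on $Q$ give the upper bound. By the Cauchy--Schwarz inequality, $e^{-d^2/2}=(\int\sqrt{f_if_j})^2\le qw_{ij}\int f=q^2w_{ij}$.
\end{IEEEproof}

\begin{lemma}\label{l2}
Suppose $0\prec\R_-\preceq\R_+$, $\Psi(\R_-)\succ\R_-$ and $\Psi(\R_+)\prec\R_+$. Then the interval $\{\R_-\preceq\R\preceq\R_+\}$ is invariant under $\Psi$ and contains a local optimum.
\end{lemma}
\begin{IEEEproof}
By monotonicity, $\Psi$ maps this compact interval into its interior. Replace the concave function $\mathcal I$ in \eqref{F} by its tangent at $\R$. The result is a strictly convex upper bound on $F$ that is tight at $\R$ and minimized at $\Psi(\R)$. Hence $F(\Psi(\R))<F(\R)$ unless $\Psi(\R)=\R$. A minimizer of $F$ on the interval is therefore a fixed point, and so it is interior.
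\end{IEEEproof}

The next lemma is a form of the classical threshold for orthogonal signaling.

\begin{lemma}\label{l3}
The quantity $rm_r(s)$ is at most $1$, nonincreasing in $s$ and nondecreasing in $r$. For fixed $\gamma\in(0,1)$, $rm_r(\gamma\log r)\to1$. Moreover, $\kappa_r/\log r\to1$.
\end{lemma}
\begin{IEEEproof}
The MMSE decreases from $m_r(0)=1/r$. Applying \eqref{genie} to a partition with blocks of sizes $r-1$ and $1$ gives $m_r\ge\frac{r-1}rm_{r-1}$. By Lemma~\ref{l1}, $sm_r(s)\to0$ as $s\to\infty$, so the maximum defining $\kappa_r$ is attained.

Condition on codeword $1$. We may take $y_j=\sqrt s\,1_{\{j=1\}}+z_j$ and $p_j\propto e^{2\sqrt sy_j}$, and then $(r-1)m_r=1-\mathbb Ep_1$. If $s=\gamma\log r$, each $y_j$ with $j\ge2$ exceeds $\sqrt s+O(1)$ with probability $r^{-\gamma+o(1)}$. The number of $j$ with $p_j\ge p_1$ thus tends to infinity in probability, and $\mathbb Ep_1\to0$.

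For $\theta\in(0,1/2)$, Jensen's inequality given $z_1$ yields
\[
1-\mathbb Ep_1\le\mathbb E\Big(\sum_{j\ge2}p_j/p_1\Big)^\theta\le r^\theta e^{-\theta s+\theta^2s}.
\]
This is at most $e^{-\theta^2s}$ when $s\ge\log r/(1-2\theta)$. Therefore $\kappa_r\le\log r/(1-2\theta)$ for large $r$. Let $\theta\to0$ and $\gamma\to1$.
\end{IEEEproof}

\section{Proof of Theorem 1}\label{a1}
Given $\R_1,\R_2\succ0$, write $\R_1=\mathbf G\mathbf G^\top$ and $\R_2=\mathbf G\mathbf D\mathbf G^\top$ with $\mathbf D$ diagonal. Define
\[
\R_\wedge=\mathbf G\min(\I,\mathbf D)\mathbf G^\top,\quad
\R_\vee=\mathbf G\max(\I,\mathbf D)\mathbf G^\top.
\]
These positive definite matrices have the same sum, and the same product of determinants, as $\R_1$ and $\R_2$. Put $\N_k=\R_k-\R_\wedge\succeq0$, so that $\R_\vee=\R_\wedge+\N_1+\N_2$. By \eqref{der},
\begin{align}
&F(\R_1)+F(\R_2)-F(\R_\wedge)-F(\R_\vee)\nonumber\\
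&\qquad=2\int_0^1\!\!\int_0^1\mathbb E\|\N_1^{1/2}\V\N_2^{1/2}\|_F^2\,ds\,dt\ge0, \label{sub}
\end{align}
where $\V$ is evaluated at $\R_\wedge+s\N_1+t\N_2$.

Since $0\le\mathcal I\le\log q$, the set of global optima is nonempty and compact. If it contains $\R_1$ and $\R_2$, then by \eqref{sub} it contains $\R_\wedge$ and $\R_\vee$. Let $\R_1$ be a global optimum of largest trace. Then $\R_\vee=\R_1$, so $\R_2\preceq\R_1$ for every global optimum $\R_2$. The least element is obtained in the same way. A symmetry of the codebook preserves $F$ and the order, so it fixes both elements.

Now take the orthogonal codebook, and suppose that two global optima are incomparable. Then $\N_1,\N_2\ne\mathbf 0$ and the integral in \eqref{sub} vanishes. For nonzero $\mathbf u$ and $\mathbf v$ in the ranges of $\N_1$ and $\N_2$, continuity gives
\[
\mathbf u^\top\V\mathbf v=\sum p_ip_j(u_i-u_j)(v_i-v_j)=0
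\]
for every $\y$. As $\y$ varies, $(p_i)$ covers the open simplex. Hence $(u_i-u_j)(v_i-v_j)=0$ for all $i,j$. Since $\mathbf u$ is nonzero with zero sum, there are $i,j$ with $u_i\ne u_j$. Every $u_k$ differs from one of these two values, so $v_k=v_i=v_j$. Thus $\mathbf v$ is constant with zero sum, which is a contradiction.

A global optimum and any permutation of it are therefore comparable. They have equal traces, so they are equal. A permutation-invariant operator on the zero-sum subspace is a multiple of $\I$.

\section{Proof of Theorem 2}\label{a2}
\emph{1) (c) implies (a).} Define
\[
\R_+=\A\oplus2\sigma^{-2}\I,\qquad \R_-=a\I\oplus\tfrac12\sigma^{-2}\I,
\]
where $a>0$ satisfies $a\I\preceq\A$ and $1/a\ge2\sigma^2+b/\alpha$. By \eqref{genie},
\[
\Psi(\R_+)^{-1}\succeq\sigma^2\I+(\A^{-1}\oplus\mathbf 0)\succ\R_+^{-1}.
\]
At $\R_-$, every difference outside $W$ has $d_{ij}^2\ge g^2/(2\sigma^2)$. By \eqref{pairs} and Lemma~\ref{l1},
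\[
\E(\R_-)\preceq b\Pj_W+qb\,e^{-g^2/(8\sigma^2)}\I.
\]
Hence $\Psi(\R_-)\succ\R_-$ as soon as
\begin{equation}
qb\,e^{-g^2/(8\sigma^2)}<\alpha\sigma^2. \label{noise}
\end{equation}
Lemma~\ref{l2} then gives a local optimum with
\begin{equation}
\begin{aligned}
d_{ij}^2&\le\D_{ij}^\top\A\D_{ij} &&\text{if }\D_{ij}\in W,\\
d_{ij}^2&\ge g^2/(2\sigma^2) &&\text{if }\D_{ij}\notin W.
\end{aligned}\label{trap}
\end{equation}
The interval also contains $(\sigma^2\I+(\E_W(\mathbf 0)\oplus\mathbf 0)/\alpha)^{-1}$. So \eqref{trap} holds at every step of state evolution initialized with the cosets.

\emph{2) (b) implies (c).} Assume $W\ne\{0\}$. Along the sequence, $\R_{WW}$ is bounded above, because $W$ is spanned by differences with bounded $d_{ij}$. It is bounded below, because $\R^{-1}\preceq(\sigma^2+b/\alpha)\I$. Pass to a subsequence with $\R_{WW}\to\A\succ0$. The coset can be decoded from $\y$ with vanishing error probability, so the two sides of \eqref{genie} differ by $o(1)$. Stationarity gives
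\[
\sigma^2\I+\E(\R)_{WW}/\alpha=(\R^{-1})_{WW}\succeq(\R_{WW})^{-1}.
\]
The limit of this inequality is (c). Clearly (a) implies (b), so the three statements are equivalent.

\emph{3) The orthogonal codebook.} Here $W$ is the orthogonal sum of the zero-sum subspaces of the blocks. The operator $\E_W(\A)$ is block diagonal. On a block $B$ of size $r$ it equals $(r/q)\E^{(r)}(\A_{BB})$, where $\E^{(r)}$ refers to the codebook of size $r$.

If $q\alpha\le\kappa_r$ for each nonsingleton block, take $\A$ block diagonal and scalar on each block, with the scalar attaining $\kappa_r$. This gives (c). Conversely, (c) implies
\[
(r/q)\E^{(r)}(\A_{BB})\succeq\alpha(\A^{-1})_{BB}\succeq\alpha(\A_{BB})^{-1}.
\]
Let $s$ be the least eigenvalue of $\A_{BB}$. Then $\E^{(r)}(\A_{BB})\preceq m_r(s)\I$. Testing on an eigenvector for $s$ gives $rsm_r(s)\ge q\alpha$.

\emph{4) The count.} By Lemma~\ref{l3}, the least admissible nonsingleton block size is $r_0=q^{\beta+o(1)}$. Let $k=\lfloor q/r_0\rfloor$. An admissible partition has at most $k$ nonsingleton blocks, so there are at most $(k+1)^q$ of them. Using exactly $k$ blocks of size $r_0$ gives at least $(kr_0)!/((r_0!)^kk!)$. Both bounds have logarithm $(1-\beta+o(1))q\log q$, which proves \eqref{count}.

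\section{Proof of Theorem 3}\label{a3}
All constants depend only on the codebook, and $C$ in \eqref{reg} is taken large. Put $\tilde\V=\R^{1/2}\V\R^{1/2}$. By \eqref{der}, the second derivative of $F$ in the direction $\R^{1/2}\N\R^{1/2}$ is
\begin{equation}
\alpha\|\N\|_F^2-2\mathbb E\Tr(\N\tilde\V\N\tilde\V). \label{hess}
\end{equation}
Let $\R$ be a local optimum.

\emph{1) Each distance is short or long.} Stationarity reads $\R^{1/2}\E(\R)\R^{1/2}=\alpha(\I-\sigma^2\R)$. Taking traces gives $\sum w_{ij}d_{ij}^2\le\alpha T$. By Lemma~\ref{l1},
\[
d_{ij}^2e^{-d_{ij}^2/2}\le\alpha Tq^2.
\]
Call a pair short if $d_{ij}\le1$ and long otherwise. A short pair has $d_{ij}^2\le2\alpha Tq^2$. A long pair has $d_{ij}\ge D(\alpha)$, where $D(\alpha)\to\infty$ as $\alpha\to0$.

Let $W$ be the span of the short differences. The codebook is finite, so every difference in $W$ is a combination of short ones with bounded coefficients. Its distance is therefore $O(\sqrt\alpha)$. For small $\alpha$, the short pairs are thus exactly those with $\D_{ij}\in W$.

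\emph{2) The second-order condition.} Suppose there are long pairs. Let $(i,j)$ be one of least distance $d$, where we may assume $d\ge6$. Put $\mathbf a_k=\R^{1/2}\mathbf c_k$, $\mathbf m=(\mathbf a_i+\mathbf a_j)/2$ and $\mathbf u=(\mathbf a_i-\mathbf a_j)/d$. Consider the cylinder
\[
\Omega=\{\mathbf m+t\mathbf u+\mathbf v:\ |t|\le1/d,\ \mathbf v\perp\mathbf u,\ \|\mathbf v\|\le1\}.
\]
On $\Omega$, both $\|\y-\mathbf a_i\|^2$ and $\|\y-\mathbf a_j\|^2$ are at most $d^2/4+3$.

For any other $k$, at least one of the pairs $(i,k)$ and $(j,k)$ is long. Hence
\[
\|\mathbf m-\mathbf a_k\|^2=\tfrac12(d_{ik}^2+d_{jk}^2)-\tfrac14d^2\ge\tfrac14d^2.
\]
If both pairs are long, the left side is at least $3d^2/4$, and $\|\y-\mathbf a_k\|\ge d/2$ on $\Omega$. If one is short, then $\mathbf a_k-\mathbf m$ has a component of size at most $d$ along $\mathbf u$ and at most $1$ orthogonal to it. In this case $\|\y-\mathbf a_k\|^2\ge d^2/4-4$ on $\Omega$.

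It follows that $p_i,p_j\ge e^{-7}/q$ on $\Omega$. Also $\mathbb P(\y\in\Omega)\ge c_1e^{-d^2/4}/d$, and $\mathbf u^\top\tilde\V\mathbf u\ge p_ip_jd^2$ by \eqref{pairs}. At a local optimum, \eqref{hess} is nonnegative for $\N=\mathbf u\mathbf u^\top$, so
\begin{equation}
\alpha\ge2\mathbb E(\mathbf u^\top\tilde\V\mathbf u)^2\ge c_2d^3e^{-d^2/4}. \label{stab}
\end{equation}

\emph{3) Long distances are of order at least $1/\sigma$.} The function $te^{-t^2/4}$ decreases for $t\ge d$. Lemma~\ref{l1} and \eqref{stab} give
\[
\sum_{\text{long}}w_{kl}d_{kl}^2\le q^2de^{-d^2/4}\le\frac{q^2\alpha}{c_2d^2}\le\frac\alpha2.
\]
For $\mathbf v\perp W$, only long pairs contribute to $\mathbf v^\top\E(\R)\mathbf v$. Moreover, $(\mathbf v^\top\D_{kl})^2\le d_{kl}^2\,\mathbf v^\top\R^{-1}\mathbf v$. Stationarity therefore yields
\[
\mathbf v^\top\R^{-1}\mathbf v\le\sigma^2\|\mathbf v\|^2+\tfrac12\mathbf v^\top\R^{-1}\mathbf v.
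\]
This says that $\|\R^{-1/2}\Pj_\perp\|^2\le2\sigma^2$, or equivalently $\R\succeq\Pj_\perp/(2\sigma^2)$. So $\R$ lies in the set $\mathcal K_W$ of positive definite matrices with
\begin{align*}
d_{ij}^2&\le2\alpha Tq^2 &&\text{if }\D_{ij}\in W,\\
d_{ij}^2&\ge g^2/(2\sigma^2) &&\text{if }\D_{ij}\notin W.
\end{align*}
This also holds when there are no long pairs.

\emph{4) Uniqueness.} The set $\mathcal K_W$ is convex, since each $d_{ij}^2$ is linear in $\R$. By \eqref{pairs} and the Cauchy--Schwarz inequality, $2(\Tr\tilde\V)^2\le\sum p_ip_jd_{ij}^4$. Thus \eqref{hess} is at least $\|\N\|_F^2(\alpha-\sum w_{ij}d_{ij}^4)$. On $\mathcal K_W$, Lemma~\ref{l1} and \eqref{reg} give
\[
\sum w_{ij}d_{ij}^4\le C_1\left(\alpha^2+\sigma^{-4}e^{-g^2/(8\sigma^2)}\right)<\alpha.
\]
So $F$ has a positive definite Hessian on $\mathcal K_W$, and at most one stationary point there.

\emph{5) Existence.} Given a flat $W$, take $\A=\I/b$. For small $\alpha$ we have $\E_W(\A)\succeq\alpha\A^{-1}$, and \eqref{reg} implies \eqref{noise}. By \eqref{trap}, there is a local optimum whose short pairs are exactly those in $W$.

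\section{Proof of Proposition 1}\label{a4}
We have $\sigma^{-2}=\rho\beta\log q$. Choose $\gamma$ and $\gamma'$ with
\[
\rho\beta/(1+\rho)<\gamma<1<\gamma'<\rho\beta,
\]
and put $s=\gamma\log q$ and $s'=\gamma'\log q$. Let $U\subseteq\{1,\dots,q\}$ have size $r\ge q/4$. Let $W$ be the flat of the partition into $U$ and singletons. All estimates below are uniform in $U$. For a small $a>0$, set
\[
\R_+=s\I\oplus2\sigma^{-2}\I,\qquad\R_-=a\I\oplus s'\I.
\]
By Lemma~\ref{l3},
\[
\sigma^2+\frac{rm_r(s)}{q\alpha}=\frac{1+\rho+o(1)}{\rho\beta\log q}>\frac1s.
\]
Together with \eqref{genie}, this gives $\Psi(\R_+)\prec\R_+$.

Now work at $\R_-$. For $j\notin U$, the vector $\mathbf v=\mathbf e_j-\mathbf 1_U/r$ lies in $W^\perp$. We have $\mathbf v^\top\mathbf c_j=1$ and $\mathbf v^\top\mathbf c_k\le0$ for $k\ne j$. Fix $\tau\in(0,1)$ with $\tau^2\gamma'>1$, and declare $\x=\mathbf c_j$ when $\mathbf v^\top\y>\tau\sqrt{s'}$. The false alarm probability is at most $e^{-\tau^2s'/(1+1/r)}=o(1/q)$. The miss probability given $\mathbf c_j$ is $o(1)$. The MMSE of the indicator of $\mathbf c_j$ is at most the error probability of this test, so
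\[
\sum_{l\ne j}w_{jl}=\mathbb E[p_j(1-p_j)]=o(1/q).
\]
By symmetry within $U$, also $\sum_{j\notin U}w_{jl}=o(1/q)$ for each $l\in U$. The pairs outside $W$ therefore contribute to \eqref{pairs} a graph Laplacian with all degrees $o(1/q)$. Hence
\[
\Psi(\R_-)^{-1}\preceq(b/\alpha)\Pj_W+\left(\sigma^2+o(1/\log q)\right)\I.
\]
The right side is $\prec\R_-^{-1}$ for small $a$, because $\gamma'<\rho\beta$. Lemma~\ref{l2} gives a local optimum $\R_U$.

These optima are distinct. If $j\in U\setminus U'$, put $\mathbf v=\mathbf e_j-\mathbf 1_U/r$. Then $\mathbf v^\top\R_U\mathbf v\le s$, whereas $\mathbf v^\top\R_{U'}\mathbf v\ge s'(1-1/r)^2>s$. There are $(1-o(1))2^q$ choices of $U$.

\section{Proof of Proposition 2}\label{a5}
The intervals of Appendix~\ref{a2} for $W=\mathbb R^T$ and $W=\{0\}$ can be taken with scalar endpoints, and $\Psi$ preserves scalar matrices. So $s_0$ stays bounded and $\frac12\sigma^{-2}\le s_1\le\sigma^{-2}$ for small $\sigma$.

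Use the orthonormal basis
\[
\mathbf u_j\propto(q-j)\mathbf e_j-\sum_{k>j}\mathbf e_k,\qquad 1\le j<q.
\]
At step $j$, raise the eigenvalue on $\mathbf u_j$ from $s_0$ to $s_1$. This adds an independent observation of $\mathbf u_j^\top\x$. So $\mathcal I$ increases by at most $H(\mathbf u_j^\top\x|\y)$, with $\y$ taken at the start of the step. The variable $\mathbf u_j^\top\x$ records whether the codeword index is below, equal to, or above $j$. The earlier steps reveal whether it is below $j$, with vanishing error probability. The increase is thus at most $h(1/q)+o(1)$. The second term of \eqref{F} decreases throughout the step, by a total that tends to infinity. Each step therefore ends below its starting value, which proves the first claim.

Along the scalar path,
\[
\frac{d}{ds}F(s\I)=(q-1)\left(m_q(s)+\alpha\sigma^2-\alpha/s\right).
\]
Fix $\gamma\in(\beta,1)$. By Lemma~\ref{l3}, $qm_q(s)\to1$ uniformly for $s\le\gamma\log q$. Hence $s_0=(\beta+o(1))\log q$. Integrating from $s_0$ to $\gamma\log q$ gives $(\gamma-\beta-\beta\log(\gamma/\beta)+o(1))\log q$. Let $\gamma\to1$.

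\section{Proof of Theorem 4}\label{a6}
Fix a flat $W$. All statements about random quantities hold with probability tending to one. The posterior weight of $\X'$ is $\exp(-\|\Y-\mathbf S\X'\|_F^2/\sigma^2)$. Let $Z(\nu)$ be the total weight of the candidates with a given $\nu$. There are polynomially many values of $\nu$, and their common first marginal tends to the uniform law. Define
\[
\boldsymbol\Lambda_\nu=\sum_{i,j}\nu_{ij}\D_{ij}\D_{ij}^\top,\quad
\ell(\boldsymbol\Lambda)=\log\det\Big(\I+\frac{\boldsymbol\Lambda}{\alpha\sigma^2}\Big).
\]
Let $H_\nu$ be the conditional entropy, under $\nu$, of the candidate codeword given the true one. Write $H_W=H_{\nu_W}$.

\emph{1) Upper bound.} Given $\X$ and $\X'$, the rows of $\mathbf S(\X-\X')$ are independent $\mathcal N_{\mathbb C}(0,\boldsymbol\Lambda_\nu/\alpha)$. Gaussian integration bounds the expected weight by $e^{-M\ell(\boldsymbol\Lambda_\nu)}$, for every value of $\boldsymbol\Xi$. At most $e^{KH_\nu}$ candidates have the given $\nu$. By Markov's inequality, simultaneously for all $\nu$,
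\begin{equation}
\log Z(\nu)\le KH_\nu-M\ell(\boldsymbol\Lambda_\nu)+o(K). \label{up}
\end{equation}

\emph{2) Lower bound.} Let $Z_W$ be the total weight of the candidates with $\chi_W=0$. Their number is $n_W=e^{KH_W+o(K)}$. The density of $\Y$ given $\mathbf S$ and the true cosets is
\[
f(\Y)=(\pi\sigma^2)^{-MT}Z_W/n_W.
\]
Let $\E_0=\E_W(\mathbf 0)\oplus\mathbf 0$. Let $f_0$ be the complex Gaussian density with the same conditional mean and with independent rows of covariance $\sigma^2\I+\E_0/\alpha$. Since $\mathbb E[f_0(\Y)/f(\Y)]\le1$, Markov's inequality gives $f(\Y)\ge f_0(\Y)/K$. By the law of large numbers, the quadratic form in $-\log f_0(\Y)$ is $MT+o(K)$. Therefore
\begin{equation}
\log Z_W\ge KH_W-M\ell(\E_0)-MT-o(K). \label{low}
\end{equation}

\emph{3) Candidates far from $\nu_W$.} Among laws with a uniform first marginal and $\chi_W=0$, the entropy $H_\nu$ is uniquely maximized at $\nu_W$. By compactness there is $\eta>0$, depending only on the codebook, such that $H_\nu\le H_W-\eta$ whenever $\|\nu-\nu_W\|_1\ge\epsilon/2$, $\chi_W(\nu)\le\eta$, and the first marginal is within $\eta$ of uniform.

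We have $\ell(\E_0)\le T\log(1+b/(\alpha\sigma^2))$. For large $C$, the hypotheses thus give $\delta\le\eta$ and $\alpha(\ell(\E_0)+T+3)\le\eta$. By \eqref{up} and \eqref{low}, the candidates with $\|\nu-\nu_W\|_1\ge\epsilon/2$ and $\chi_W\le\delta$ have total weight at most $e^{-2M}Z_W$. In particular, $\mathcal B_W$ has weight at least $Z_W/2$.

\emph{4) Candidates with wrong cosets.} The rest of $\partial\mathcal B_W$ has $\|\nu-\nu_W\|_1<\epsilon/2$ and $\delta/2\le\chi_W\le\delta$. There,
\[
H_\nu\le H_W+h(\delta)+\delta\log q+o(1)\le H_W+C_2\alpha.
\]
Every pair in a common coset has $\nu_{ij}\ge1/(2q^2)$, and some difference $\D\notin W$ has weight at least $\delta/(2q^2)$. Hence
\[
\boldsymbol\Lambda_\nu\succeq c_3\Pj_W+\frac{\delta}{2q^2}\D\D^\top.
\]
Since $\E_0\preceq b\Pj_W$, the matrix determinant lemma gives
\[
\ell(\boldsymbol\Lambda_\nu)\ge\ell(\E_0)-C_3+\log\Big(1+\frac{g^2\delta}{2q^2\alpha\sigma^2}\Big).
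\]
The constants $C_2$, $c_3$ and $C_3$ depend only on the codebook. By \eqref{reg}, $\delta/(\alpha\sigma^2)\ge C$, so for large $C$ the last logarithm exceeds $C_2+C_3+T+3$. By \eqref{up} and \eqref{low}, these candidates also have total weight at most $e^{-2M}Z_W$.

Combining steps 3 and 4 gives $\mu(\partial\mathcal B_W)/\mu(\mathcal B_W)\le4e^{-2M}\le e^{-M}$. A union bound over the finitely many flats completes the proof.

\begin{thebibliography}{99}
\bibitem{Pol} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{JW} J.-C. Jiang and H.-M. Wang, ``Two-phase unsourced random access in massive MIMO: Performance analysis and approximate message passing decoder,'' arXiv:2306.15193, 2023.
\bibitem{EA} A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborov\'a, and M. I. Jordan, ``Decoding from pooled data: Phase transitions of message passing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019.
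\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a, ``The committee machine: Computational to statistical gaps in learning a two-layers neural network,'' arXiv:1806.05451.
\bibitem{JM} A. Javanmard and A. Montanari, ``State evolution for general approximate message passing algorithms, with applications to spatial coupling,'' \emph{Inf. Inference}, vol. 2, no. 2, 2013.
\bibitem{LHV} X. Liu, K. Hsieh, and R. Venkataramanan, ``Coded many-user multiple access via approximate message passing,'' arXiv:2402.05625.
\bibitem{BKR} J. Barbier, J. Ko, and A. A. Rahman, ``A multiscale cavity method for sublinear-rank symmetric matrix factorization,'' arXiv:2403.07189.
\bibitem{BS} E. Bates and Y. Sohn, ``Parisi formula for balanced Potts spin glass,'' \emph{Commun. Math. Phys.}, 2024.
\bibitem{Kim} H. Kim, ``Color symmetry in the Potts spin glass at high temperature,'' arXiv:2603.01435, 2026.
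\bibitem{Mou} J.-C. Mourrat, ``Color symmetry breaking in the Potts spin glass,'' preprint, 2024.
\bibitem{Top} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, no. 2, 1978.
\bibitem{GZ} D. Gamarnik and I. Zadik, ``Sparse high-dimensional linear regression. Estimating squared error and a phase transition,'' \emph{Ann. Statist.}, vol. 50, no. 2, 2022.
\bibitem{BWZ} G. Ben Arous, A. S. Wein, and I. Zadik, ``Free energy wells and overlap gap property in sparse PCA,'' in \emph{Proc. COLT}, 2020.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\bibitem{RPD} G. Reeves, H. D. Pfister, and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.
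\end{thebibliography}

\end{document}
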